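# Optimal Burn-in and Variance Truncation for Offline Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance-aware guarantee of Xiong et al. (2023) for offline linear Markov decision processes (MDPs) has two restrictions. It requires $K\ge\tilde\Omega(d^2H^6/\kappa)$ trajectories, where $d$ is the feature dimension, $H$ the horizon and $\kappa$ the feature coverage. It also rounds every conditional variance up to a floor of $1$. We determine how far both restrictions can be relaxed. We give an efficient algorithm that attains their bound once $K\ge\tilde\Omega(dH^4/\kappa)$. More generally, for every $K\ge\tilde\Omega(1/\kappa)$, it attains the bound with the floor $1$ replaced by
$$\min\Big\{H^2,\ \max\Big\{\frac{H^2}{\sqrt{K\kappa}},\ \frac{dH^4}{K\kappa}\Big\}\Big\}.$$
The algorithm selects the floor from the data and does not need to know $\kappa$. We then prove lower bounds, for $\kappa\le 1/(4dH^2)$ and $K\kappa\ge d$, showing that both the sample threshold and the floor are optimal up to logarithmic factors. The upper bounds extend to two-player zero-sum Markov games.

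## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from previously recorded trajectories. The quality of the learned policy depends on how often the data visit each direction of the feature space and on how noisy those visits are. For linear MDPs (Jin et al., 2020), both effects are captured by a covariance matrix in which each sample is divided by the conditional variance of the optimal value function.

Xiong et al. (2023) bound the suboptimality of a pessimistic algorithm by $\tilde O(\sqrt d)$ times the uncertainty of the optimal policy, measured in this matrix. They also show that the factor $\sqrt d$ is needed in the worst case. Their theorem applies only after a *burn-in* of $\tilde\Omega(d^2H^6/\kappa)$ trajectories, and it treats every variance below $1$ as equal to $1$. Their lower bound does not address either restriction. This leads to the following question:

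<p align="center"><i>For a given number of trajectories, how much of the variance information can an offline learner use?</i></p>

We answer it with upper and lower bounds that agree up to logarithmic factors.

- We lower the burn-in from $d^2H^6/\kappa$ to $dH^4/\kappa$ under the same assumptions. Our actual condition depends on the instance: the variance-weighted covariance matrix only needs smallest eigenvalue $\tilde\Omega(dH^2)$ (Theorem 1).
- We replace the fixed variance floor by one that tends to zero with the sample size. The guarantee holds for every $K\ge\tilde\Omega(1/\kappa)$ (Theorem 2), and it extends to Markov games (Theorem 4).
- We prove that no algorithm achieves a smaller burn-in or floor, apart from logarithms (Theorem 3). The two terms in the optimal floor come from different obstacles, and we construct a hard family for each.

### 1.1 Related Work

**Offline RL with linear function approximation.** Jin et al. (2021) introduced pessimistic value iteration. Zanette et al. (2021) gave an actor-critic method and a hypercube lower bound. Variance-weighted regression, developed for online RL by Zhou et al. (2021), was brought to the offline setting by Min et al. (2021) and Yin et al. (2022).

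The closest work is Xiong et al. (2023), whose reference-advantage decomposition and two-moment variance estimator we use. Di et al. (2024) extended that theorem to nonlinear classes. They keep the floor $1$ and need $\tilde\Omega(\log(\mathcal N\mathcal N_b)H^6/\kappa^2)$ trajectories, where $\mathcal N$ and $\mathcal N_b$ are the sizes of their value and bonus classes. Xi and Xie (2026) prove worst-case horizon lower bounds under general function approximation. We know of no earlier lower bound on the burn-in or floor of the variance-weighted guarantee.

**Burn-in in other settings.** For tabular MDPs, Li et al. (2024) attain the worst-case optimal rate without burn-in. Yin and Wang (2021) obtain a tabular bound with untruncated variances and a remainder of order $1/K$. Section 5 shows that the corresponding statement fails for linear MDPs. In online RL, Zhou and Gu (2022) use recursive moment estimates to sharpen regression weights, and Zhao et al. (2026) reduce the lower-order terms of variance-aware regret bounds.

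## 2 Offline Linear Markov Decision Process

**Notations.** We write $\|u\|_A=\sqrt{u^\top Au}$, and $[z]_{[a,b]}$ is $z$ clipped to $[a,b]$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(dHK/\delta)$. The symbol $\gtrsim$ hides an absolute constant.

**Markov decision process.** An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, kernels $\mathbb P_h$ and deterministic rewards $r_h\in[0,1]$. Policies are Markov and may be randomized. We denote their values by $V_h^\pi$ and the optimal values by $V_h^*,Q_h^*$. Maxima over actions are assumed to be attained. We put
$$\mathcal T_hf=r_h+\mathbb P_hf,\qquad \operatorname{Var}_hf=\mathbb P_hf^2-(\mathbb P_hf)^2.$$

**Definition 1 (Linear MDP).** An MDP is linear with known features $\phi(x,a)\in\mathbb R^d$ if
$$\mathbb P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot),\qquad r_h(x,a)=\phi(x,a)^\top\theta_h$$
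for unknown vectors of signed measures $\mu_h$ and unknown vectors $\theta_h$. The normalization is $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.

In particular, $\mathbb P_hf$ is linear in $\phi$ for every bounded $f$.

**Offline RL.** The dataset consists of $K$ independent trajectories $(x_h^\tau,a_h^\tau,r_h^\tau)_{h\le H}$ of a behavior policy. Let $d_h^b$ be the law of $(x_h^\tau,a_h^\tau)$, and let $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$. We use the coverage condition of Xiong et al. (2023).

**Assumption 1.** There is $\kappa>0$ such that $\mathbb E_{d_h^b}[\phi\phi^\top]\succeq\kappa I$ for all $h$.

We write $N=K\kappa$.

**Variance floor.** For $s>0$, define
$$v_{h,s}=\max\{s,\operatorname{Var}_hV^*_{h+1}\},\qquad \Sigma_h(s)=K\,\mathbb E_{d_h^b}\Big[\frac{\phi\phi^\top}{v_{h,s}}\Big],$$
$$\mathcal U_s(\pi,x)=\sum_{h=1}^H\mathbb E_\pi\big[\|\phi(x_h,a_h)\|_{\Sigma_h(s)^{-1}}\mid x_1=x\big].$$
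The matrix $\Sigma_h(s)$ is nonincreasing in $s$, while $s\Sigma_h(s)$ is nondecreasing. Therefore
$$\mathcal U_s\le\mathcal U_{s'}\le\sqrt{s'/s}\;\mathcal U_s\qquad\text{for }s\le s'.\tag{1}$$

## 3 Preliminaries and Technical Challenges

**The existing guarantee.** Theorem 2 of Xiong et al. (2023) gives, with high probability and for all $x$,
$$V_1^*(x)-V_1^{\hat\pi}(x)\le\tilde O(\sqrt d)\,\mathcal U_1(\pi^*,x),\qquad\text{provided }N\ge\tilde\Omega(d^2H^6).\tag{2}$$
They state it with the empirical version of $\Sigma_h(1)$ plus $I/H^2$. By Lemma 5, the two matrices agree within a factor of $4$, with high probability, once $\lambda_{\min}(\Sigma_h(1))\ge\tilde\Omega(1)$. This holds whenever $N\ge\tilde\Omega(H^2)$.

**Estimating the variance.** Their variance estimator has additive error $\tilde O(dH^3/\sqrt N)$, uniformly over state-action pairs. Making this error smaller than the floor produces the threshold in (2).

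We avoid that cost in two ways. First, the weights only need to be correct up to a constant factor, and
$$\operatorname{Var}_hf\le2\operatorname{Var}_hg+2\|f-g\|_\infty^2.\tag{3}$$
A value estimate with error $\sqrt s$ is therefore enough for floor $s$. Second, the weights are evaluated only at sample points. Accuracy at $K$ independent points costs a logarithm rather than a power of $d$.

**Temporal dependence.** The estimate $\hat V_{h+1}$ depends on the trajectories used at step $h$. Xiong et al. split it into the fixed reference $V^*_{h+1}$ and a small advantage, which they control by a covering argument. Their value class contains an unknown bonus matrix and so has $d^2$ parameters. This step alone needs $N\ge\tilde\Omega(d^2H^4)$.

We compute the bonus matrix from a separate batch, which leaves $d$ parameters. Holding a bonus fixed to limit the size of a value class is also used in online policy optimization (Sherman et al., 2024).

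**The unweighted first stage.** Values and variances estimated without weights carry the worst-case noise level $H$, even when the true variances are small. To obtain a condition that depends on the instance, the weights must themselves be learned by weighted regression.

## 4 Refining the Weights by Halving the Floor

Our algorithm starts at floor $H^2$, where constant weights are correct. Each round uses the current weights to learn a policy and to construct weights for half the current floor. The same weights serve for both moments, because
$$\operatorname{Var}_h(f^2)\le4H^2\operatorname{Var}_hf\qquad\text{for }0\le f\le H.\tag{4}$$
An eigenvalue test decides when to stop. The schedule resembles the error-halving epochs of Sidford et al. (2018), applied here to the floor.

Set
$$\iota=\log\frac{7dHK}{\delta},\qquad J=\lceil\log_2(2K)\rceil,\qquad n=\Big\lfloor\frac K{3J}\Big\rfloor,\qquad \psi(s)=\frac{H^2}{s^2}+\frac{dH^2}{s}\mathbf 1\{s<H^2\}.$$
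Each round receives three fresh batches $\mathcal D^{(1)},\mathcal D^{(2)},\mathcal D^{(3)}$ of $n$ trajectories. Given weight functions $w_h$, put $w_h^\tau=w_h(x_h^\tau,a_h^\tau)$ and
$$G_h^{(k)}=\sum_{\tau\in\mathcal D^{(k)}}\frac{\phi_h^\tau(\phi_h^\tau)^\top}{w_h^\tau},\qquad \hat{\mathbb P}_h^{(k)}f=\phi^\top(G_h^{(k)})^{-1}\sum_{\tau\in\mathcal D^{(k)}}\frac{\phi_h^\tau f(x_{h+1}^\tau)}{w_h^\tau}.$$
A pseudoinverse is used if a matrix is singular.

**Algorithm 1 (LinPEVI-Halving).** Initialize $w_h\equiv H^2$ and let $\hat\pi$ be arbitrary. For $j=0,\dots,J-1$, with $s=s_j=2^{-j}H^2$, do the following.

1. *Test.* If $\lambda_{\min}(G_h^{(1)})<10^5\iota\psi(s)$ for some $h$, stop and return $\hat\pi$.
2. *Bonus.* Set $\Gamma_h=120\sqrt{d\iota}\,\|\phi\|_{(G_h^{(1)})^{-1}}$ for all $h$.
3. *Planning.* Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, compute
$$\hat u_h=(G_h^{(2)})^{-1}\sum_{\tau\in\mathcal D^{(2)}}\phi_h^\tau\frac{r_h^\tau+\hat V_{h+1}(x_{h+1}^\tau)}{w_h^\tau},\qquad \hat Q_h=[\phi^\top\hat u_h-\Gamma_h]_{[0,H-h+1]}.$$
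Set $\hat V_h=\max_a\hat Q_h(\cdot,a)$ and let $\hat\pi_h$ be greedy for $\hat Q_h$.
4. *New weights.* For all $h$, compute
$$\hat v_h=\hat{\mathbb P}_h^{(3)}\hat V_{h+1}^2-\big([\hat{\mathbb P}_h^{(3)}\hat V_{h+1}]_{[0,H]}\big)^2.$$
The next round uses $w_h=2\max\{\hat v_h,0\}+4s$.

If no test fails, return the last $\hat\pi$.

The algorithm solves $O(JH)$ least-squares and eigenvalue problems and performs $O(KH)$ maximizations over actions. We have not optimized the constants.

Let $L=5\cdot10^7J\iota$, which is $\tilde O(1)$. Call a floor $s\in(0,H^2]$ **admissible** if
$$\min_h\lambda_{\min}(\Sigma_h(s))\ge L\,\psi(s).\tag{5}$$

**Theorem 1 (LinPEVI-Halving).** There is an absolute constant $C$ such that, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$V_1^\pi(x)-V_1^{\hat\pi}(x)\le C\sqrt{dJ\iota}\;\mathcal U_s(\pi,x)$$
simultaneously for all admissible $s$, all policies $\pi$ and all states $x$.

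Taking $s=1$ gives the inequality in (2) whenever $\min_h\lambda_{\min}(\Sigma_h(1))\ge2LdH^2$. Since $\Sigma_h(1)\succeq(N/H^2)I$, it suffices that $N\ge2LdH^4$.

## 5 The Optimal Floor and Burn-in

Let $\sigma\in[1,H]$ satisfy $\operatorname{Var}_hV^*_{h+1}\le\sigma^2$ everywhere. The choice $\sigma=H$ is always valid, and the algorithm is not given $\sigma$. Define
$$s_\star=\min\Big\{\sigma^2,\ \max\Big\{\frac{H\sigma}{\sqrt N},\ \frac{dH^2\sigma^2}{N}\Big\}\Big\}.$$

**Theorem 2 (Upper bound).** Let Assumption 1 hold. Suppose that $N\ge2LdH^2$, or that $\sigma=H$ and $N\ge L$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$V_1^\pi(x)-V_1^{\hat\pi}(x)\le\tilde O\Big(\sqrt{d\,(1+s_\star/s)}\Big)\,\mathcal U_s(\pi,x)$$
for all $s>0$, $\pi$ and $x$. With $\delta=1/K$, the same bound holds in expectation.

The next theorem matches this factor at every floor $s\le\sigma^2$.

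**Theorem 3 (Lower bound).** Let $d\ge9$, $H\ge6$, $1\le\sigma\le H$, $0<\kappa\le1/(4dH^2)$, $N=K\kappa\ge d$ and $0<s\le\sigma^2$. For every algorithm, there exist a linear MDP, a data distribution satisfying Assumption 1, and a state $x$ such that $\operatorname{Var}_hV^*_{h+1}\le\sigma^2$ everywhere and
$$\mathbb E\big[V_1^*(x)-V_1^{\hat\pi}(x)\big]\ge c\sqrt{d\,(1+s_\star/s)}\;\mathcal U_s(\pi^*,x)$$
for every optimal policy $\pi^*$. Here $c>0$ is an absolute constant.

| Result | Required $K$ | Floor $s$ in $\tilde O(\sqrt d)\,\mathcal U_s$ |
|---|---|---|
| Xiong et al. (2023), Theorem 1 | $d^2H^2/\kappa$ | $H^2$ |
| Xiong et al. (2023), Theorem 2 | $d^2H^6/\kappa$ | $1$ |
| Theorem 2 | $dH^4/\kappa$ | $1$ |
| Theorem 2 | $1/\kappa$ | $s_\star$ |

*Table 1: Guarantees for $\sigma=H$, omitting logarithms.*

**Interpretation of the result.** Take $\sigma=H$ and $s=1$. In the range covered by both theorems, the best possible factor in front of $\mathcal U_1$ is
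$$\tilde\Theta\Big(\sqrt d+\min\Big\{\sqrt d\,H,\ \frac{dH^2}{\sqrt{K\kappa}}\Big\}\Big).$$
The inequality in (2) therefore becomes attainable at $K=\tilde\Theta(dH^4/\kappa)$ and not earlier. For general $\sigma$, the threshold is $\tilde\Theta(dH^2\sigma^2/\kappa)$.

The bound also improves throughout the range where (2) applies. There $s_\star\le1/(dH)$. When all variances are below $s_\star$, we have $\mathcal U_{s_\star}=\sqrt{s_\star}\,\mathcal U_1$, a gain of at least $\sqrt{dH}$ that grows with $K$.

**The two obstacles.** In the first hard family, the optimal policy avoids a state whose optimal value is almost that of a safe state. Transitions between these two states have little variance, so $\mathcal U_s$ is small. A learner nevertheless enters the difficult state with probability of order $\sqrt{d/N}$, and then loses order $H\sigma\sqrt{d/N}$ there. This gives the term $dH^2\sigma^2/N$.

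In the second family, a few noiseless samples would settle the problem if the learner knew they were noiseless. They cannot be told apart from samples with a rare loss of size about $H$. This gives the term $H\sigma/\sqrt N$.

**Compared to the tabular case.** In the second family, $\mathcal U_s(\pi^*,x)\to0$ as $s\to0$, while every algorithm loses $\Omega(\sigma/\sqrt N)$ on some member. The floor therefore cannot be exchanged for a remainder $o(K^{-1/2})$ that is uniform over instances with given $d,H,\kappa$. In particular, the tabular bound of Yin and Wang (2021) has no counterpart of that form.

## 6 Extension to Two-player Zero-sum Markov Games

In a linear zero-sum Markov game, rewards and transitions are linear in $\phi(x,a,b)$, where $b$ is the action of a minimizing player. We take both action sets finite. Let $V^*$ be the Nash value and $(\pi^*,\nu^*)$ an equilibrium. Define $\Sigma_h(s)$, $\mathcal U_s((\pi,\nu),x)$ and admissibility as before.

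In Algorithm 1, let $\hat V_h(x)$ be the value of the matrix game $\hat Q_h(x,\cdot,\cdot)$, and let $\hat\pi_h(\cdot\mid x)$ be a maximin strategy. Obtain $\hat\nu$ from a second run with the players exchanged and rewards $1-r_h$.

**Theorem 4 (Markov games).** With probability at least $1-2\delta$, for all admissible $s$ and all $x$,
$$\sup_\pi V_1^{\pi,\hat\nu}(x)-\inf_\nu V_1^{\hat\pi,\nu}(x)\le C\sqrt{dJ\iota}\Big(\sup_\nu\mathcal U_s((\pi^*,\nu),x)+\sup_\pi\mathcal U_s((\pi,\nu^*),x)\Big).$$

With $s=1$, this lowers the burn-in of the Markov game theorem of Xiong et al. (2023) from $d^2H^6/\kappa$ to $dH^4/\kappa$.

## 7 Conclusion

We have determined, up to logarithms, the burn-in and the variance floor of the variance-weighted guarantee for offline linear MDPs. One algorithm attains both without knowing the coverage or the variance level.

Two ranges remain open. Our lower bound assumes $\kappa\le1/(4dH^2)$, so better-covered data might allow a smaller burn-in. When $\sigma<H$, our upper bound is shown to match the lower bound only for $N\ge\tilde\Omega(dH^2)$.

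## Appendix A: Auxiliary Lemmas

The first lemma is the pessimism argument of Jin et al. (2021).

**Lemma 1 (Pessimism).** Suppose that $0\le\mathcal T_h\hat V_{h+1}-\hat Q_h\le2\Gamma_h$ everywhere, for all $h$. Then for all $\pi$ and $x$,
$$V_1^\pi(x)-V_1^{\hat\pi}(x)\le2\sum_h\mathbb E_\pi[\Gamma_h(x_h,a_h)\mid x_1=x].$$

*Proof.* Telescoping gives
$$V_1^\pi(x)-\hat V_1(x)=\sum_h\mathbb E_\pi\big[\mathcal T_h\hat V_{h+1}(x_h,a_h)-\hat V_h(x_h)\mid x_1=x\big].\tag{6}$$
Each integrand is at most $2\Gamma_h$, because $\hat V_h(x_h)\ge\hat Q_h(x_h,a_h)$. For $\pi=\hat\pi$ we have $\hat V_h(x_h)=\hat Q_h(x_h,a_h)$, so each integrand is nonnegative. ∎

Now fix a round with floor $s$, a step $h$ and $k\in\{2,3\}$. Write $G=G_h^{(k)}$ and $\hat{\mathbb P}=\hat{\mathbb P}_h^{(k)}$. Call the batch $\mathcal D^{(k)}$ **regular at step $h$** if
$$w_h^\tau\ge v_{h,s}(x_h^\tau,a_h^\tau)\ \text{ for all }\tau\in\mathcal D^{(k)},\qquad \lambda_{\min}(G)\ge\frac{256\,\iota H^2}{s^2}.$$

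Let $\mathcal F$ be generated by all other batches and by the step-$h$ state-action pairs of this batch. Regularity at step $h$ is $\mathcal F$-measurable. Given $\mathcal F$, the next states in this batch are independent, with laws $\mathbb P_h(\cdot\mid x_h^\tau,a_h^\tau)$.

The bonuses are also $\mathcal F$-measurable. Hence so are the classes $\mathcal V_{H+1}=\{0\}$ and
$$\mathcal V_{t}=\Big\{\max_a[\phi(\cdot,a)^\top u-\Gamma_{t}(\cdot,a)]_{[0,H-t+1]}:\ \|u\|\le\sqrt{ns}\Big\},\qquad t\le H.$$

**Lemma 2 (Weighted regression).** On the event that the batch is regular at step $h$, the following hold conditionally on $\mathcal F$.

(a) With probability at least $1-(d+2)e^{-\iota}$, every $V\in\mathcal V_{h+1}$ with $\|V-V^*_{h+1}\|_\infty\le\sqrt s$ satisfies
$$|(\hat{\mathbb P}-\mathbb P_h)V|\le8\sqrt{d\iota}\,\|\phi\|_{G^{-1}}\quad\text{everywhere}.$$

(b) Let $f:\mathcal S\to[0,H]$ and $(x,a)$ be $\mathcal F$-measurable, with $\operatorname{Var}_hf\le4v_{h,s}$. With probability at least $1-2e^{-\iota}$,
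$$|(\hat{\mathbb P}-\mathbb P_h)f|(x,a)\le\frac{s}{4H}.$$

*Proof.* Put
$$\xi^\tau(f)=f(x_{h+1}^\tau)-\mathbb P_hf(x_h^\tau,a_h^\tau),\qquad z_\tau=\frac{G^{-1/2}\phi_h^\tau}{w_h^\tau},\qquad Z(f)=\sum_\tau z_\tau\xi^\tau(f).$$
Since $\mathbb P_hf$ is linear in $\phi$, we have $(\hat{\mathbb P}-\mathbb P_h)f=\phi^\top G^{-1/2}Z(f)$. Also $\sum_\tau w_h^\tau z_\tau z_\tau^\top=I$ and $w_h^\tau\ge s$. Together with regularity, this gives, for every unit vector $y$,
$$\sum_\tau(y^\top z_\tau)^2\le\frac1s,\quad \sum_\tau|y^\top z_\tau|\le\sqrt{\frac ns},\quad \|G^{-1/2}\|\le\frac{s}{16H\sqrt\iota},\quad \|z_\tau\|\le\frac1{16H\sqrt\iota}.\tag{7}$$

*(a), reference part.* The summands of $Z(V^*_{h+1})$ have norm at most $1/(16\sqrt\iota)$. Their second moments sum to at most $\sum_\tau w_h^\tau\|z_\tau\|^2=d$. By Lemma 4, $\|Z(V^*_{h+1})\|\le2\sqrt{d\iota}$ except with probability $(d+1)e^{-\iota}$.

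*(a), advantage part.* Consider the parameters $u$ whose function $V_u\in\mathcal V_{h+1}$ is within $\sqrt s$ of $V^*_{h+1}$. Take a maximal $\sqrt{s/n}$-separated subset of them. It has at most $(1+2n)^d\le K^d$ elements. Take also a $1/2$-net of the unit sphere with at most $5^d$ elements.

For fixed $u$ and $y$, Hoeffding's inequality and (7) give
$$\Pr\big(y^\top Z(V_u-V^*_{h+1})>t\mid\mathcal F\big)\le e^{-t^2/2}.$$
With $t=2\sqrt{d\iota}$, a union bound over both nets costs $(5K)^de^{-2d\iota}\le e^{-\iota}$. Outside this event, $\|Z(V_u-V^*_{h+1})\|\le4\sqrt{d\iota}$ for every $u$ in the parameter net.

Since $\|V_u-V_{u'}\|_\infty\le\|u-u'\|$, moving to the nearest net point changes $Z$ by at most $2\sqrt{s/n}\sqrt{n/s}=2$. The advantage part is thus at most $6\sqrt{d\iota}$ uniformly. Adding the reference part proves (a).

*(b).* Let $y$ be the unit vector along $G^{-1/2}\phi(x,a)$. The summands of $y^\top Z(f)$ have total variance at most $4$ and absolute value at most $1/(16\sqrt\iota)$. The scalar case of Lemma 4 gives $|y^\top Z(f)|\le3\sqrt\iota$ except with probability $2e^{-\iota}$. Multiplying by the bound on $\|G^{-1/2}\|$ in (7) proves (b). ∎

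## Appendix B: Proofs of LinPEVI-Halving

### B.1 Proof of Theorem 1

Assume that an admissible floor exists, since otherwise there is nothing to prove. As $\Sigma_h(s)\preceq(K/s)I$, every admissible $s$ satisfies
$$s\ge LH^2/K.\tag{8}$$
Hence $K\ge L\ge3J$ and $n\ge K/(6J)$. Moreover, $s\Sigma_h(s)$ is nondecreasing and $s\psi(s)$ is nonincreasing. So every floor between an admissible one and $H^2$ is admissible.

**The good event.** In a round with floor $s$, let
$$S_h^{(k)}=\sum_{\tau\in\mathcal D^{(k)}}\frac{\phi_h^\tau(\phi_h^\tau)^\top}{v_{h,s}(x_h^\tau,a_h^\tau)},\qquad \bar S_h=\mathbb E S_h^{(k)}=\frac nK\Sigma_h(s).$$
These matrices use the true variances and do not depend on the algorithm. Let $\mathcal E$ be the event that the following hold at every step of every round, as far as that round is executed.

1. The conclusion of Lemma 5 holds for $S_h^{(1)}$, $S_h^{(2)}$ and $S_h^{(3)}$.
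2. If $\mathcal D^{(2)}$ is regular at step $h$, the conclusion of Lemma 2(a) holds for it.
3. If $\mathcal D^{(3)}$ is regular at step $h$ and $\|\hat V_{h+1}-V^*_{h+1}\|_\infty\le\sqrt s$, the conclusion of Lemma 2(b) holds for $f=\hat V_{h+1}$ and $f=\hat V_{h+1}^2/(2H)$. It holds at each of the $3n$ step-$h$ pairs of the next round, if there is one.

In item 3, the functions and the test pairs are determined by other batches. The variance condition of Lemma 2(b) follows from (3) and (4). The hypotheses of items 2 and 3 are measurable with respect to the corresponding $\mathcal F$, so we never condition on later steps of the batch in use. A union bound gives
$$\Pr(\mathcal E^c)\le JH(6d+d+2+12n)e^{-\iota}\le7dHKe^{-\iota}=\delta.$$
The rest of the proof is deterministic on $\mathcal E$.

Call the weights of a round **valid** if $v_{h,s}\le w_h\le24v_{h,s}$ at all step-$h$ pairs of its three batches, for all $h$. The weights of round $0$ are valid. Consider any round with valid weights.

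**Step 1: the matrices.** Validity gives $S_h^{(k)}/24\preceq G_h^{(k)}\preceq S_h^{(k)}$. Suppose that the test passes or that $s$ is admissible. Since $\psi(s)\ge1/s$, in either case Lemma 5 applies with $\lambda_{\min}(\bar S_h)\ge24\iota/s$. Thus
$$\bar S_h/72\preceq G_h^{(k)}\preceq3\bar S_h\qquad(k=1,2,3).\tag{9}$$

If $s$ is admissible, then $\lambda_{\min}(G_h^{(1)})\ge L\psi(s)/(432J)\ge10^5\iota\psi(s)$, so the test passes.

If the test passes, (9) gives $G_h^{(k)}\succeq G_h^{(1)}/216$. Batches $2$ and $3$ are then regular at every step, and
$$8\sqrt{d\iota}\,\|\phi\|_{(G_h^{(2)})^{-1}}\le\Gamma_h.\tag{10}$$
For Steps 2 and 3, suppose that the test passes.

**Step 2: pessimism.** The regression targets lie in $[0,H]$. By (7),
$$\|\hat u_h\|\le\|(G_h^{(2)})^{-1/2}\|\,H\sqrt{n/s}\le\sqrt{ns},$$
so $\hat V_h\in\mathcal V_h$. We prove by backward induction that
$$0\le V_h^*-\hat V_h\le\frac{H-h+1}{H}\sqrt s.\tag{11}$$

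This is clear at $H+1$. Assume it at $h+1$. The reward is linear and deterministic, so
$$\phi^\top\hat u_h-\mathcal T_h\hat V_{h+1}=(\hat{\mathbb P}_h^{(2)}-\mathbb P_h)\hat V_{h+1}.$$
By item 2 and (10), this has absolute value at most $\Gamma_h$. Since $\mathcal T_h\hat V_{h+1}\in[0,H-h+1]$, subtracting the bonus and clipping gives
$$0\le\mathcal T_h\hat V_{h+1}-\hat Q_h\le2\Gamma_h.\tag{12}$$
Consequently $0\le Q_h^*-\hat Q_h\le2\Gamma_h+(H-h)\sqrt s/H$.

If $s<H^2$, the test gives
$$2\Gamma_h\le240\sqrt{d\iota}\,\sqrt{\frac{s}{10^5\iota dH^2}}\le\frac{\sqrt s}{H},$$
which proves (11). If $s=H^2$, the upper bound in (11) follows from $\hat V_h\ge0$. This completes the induction.

By (12), Lemma 1 and (9), the policy of this round satisfies
$$V_1^\pi(x)-V_1^{\hat\pi}(x)\le240\sqrt{432\,dJ\iota}\;\mathcal U_s(\pi,x)\qquad\text{for all }\pi,x.\tag{13}$$

**Step 3: the next weights.** By (11), item 3 applies. At each step-$h$ pair of the next round, the two terms of $\hat v_h$ each have error at most $2H\cdot s/(4H)$. Hence $|\hat v_h-\operatorname{Var}_h\hat V_{h+1}|\le s$ there.

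The new weight $w_h'$ is at least $4s$. By (3) and (11), at these pairs it also satisfies
$$w_h'\ge2\operatorname{Var}_h\hat V_{h+1}+2s\ge\operatorname{Var}_hV^*_{h+1},$$
$$w_h'\le2\operatorname{Var}_h\hat V_{h+1}+6s\le4\operatorname{Var}_hV^*_{h+1}+10s\le24\,v_{h,s/2}.$$
So the next round has valid weights, with the same constant $24$.

**Step 4: conclusion.** By induction, every round that is reached has valid weights. Let $s$ be admissible. By (8), there is $j\le J-1$ with $s\le s_j<2s$. The floors $s_0,\dots,s_j$ are admissible, so these rounds pass their tests.

The output therefore comes from a round with floor at most $2s$. Applying (13) to that round and using (1) proves the theorem with $C=240\sqrt{864}$. ∎

### B.2 Proof of Theorem 2

We show that $s'=\min\{H^2,2Ls_\star\}$ is admissible. Assumption 1 gives
$$\lambda_{\min}(\Sigma_h(s'))\ge\frac{N}{\max\{s',\sigma^2\}}.$$
If $s'=H^2$, then (5) follows from $N\ge L$.

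Suppose instead that $s'=2Ls_\star<H^2$. Then $N\ge2LdH^2$: this is assumed if $\sigma<H$, and it follows from $2Ls_\star<H^2$ if $\sigma=H$. The cap $\sigma^2$ in $s_\star$ is thus inactive, and
$$s'\ge\frac{2LH\sigma}{\sqrt N}\ge\frac{2LH^2}{N},\qquad s'\ge\frac{2LdH^2\sigma^2}{N}.$$
It follows that
$$L\psi(s')\max\{s',\sigma^2\}=LH^2\max\Big\{\frac1{s'},\frac{\sigma^2}{s'^2}\Big\}+LdH^2\max\Big\{1,\frac{\sigma^2}{s'}\Big\}\le\frac N2+\frac N2,$$
which gives (5).

Now apply Theorem 1 at $s'$. By (1), $\mathcal U_{s'}\le\sqrt{1+2Ls_\star/s}\;\mathcal U_s$ for every $s>0$. This proves the high-probability claim.

For the expectation, note that $\phi^\top\mu_h(\mathcal S)=1$ everywhere. Therefore $\|\mu_h(\mathcal S)\|^2_{\Sigma_h(s')}\le K/s'$, and Cauchy–Schwarz gives $\|\phi\|_{\Sigma_h(s')^{-1}}\ge\sqrt{s'/K}$. By (8), $\mathcal U_{s'}\ge H/K$. With $\delta=1/K$, the failure event contributes at most $H/K$, which is absorbed. ∎

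## Appendix C: Proof for Markov Games

*Proof of Theorem 4.* Apart from Lemma 1, the proof of Theorem 1 uses only these properties of the maximum over actions:

- it is monotone and preserves constants;
- it is $1$-Lipschitz in the supremum norm;
- it maps $Q_h^*$ to $V_h^*$.

The value of a matrix game has the same properties. It remains to replace Lemma 1.

Assume (12), and let $\nu'_h$ be a minimax strategy for $\hat Q_h$. For every $\nu$ and every state,
$$\mathbb E_{\pi^*_h,\nu'_h}\hat Q_h\le\hat V_h\le\mathbb E_{\hat\pi_h,\nu_h}\hat Q_h.$$
Applying (6) to $(\hat\pi,\nu)$ gives $V_1^{\hat\pi,\nu}\ge\hat V_1$. Applying it to $(\pi^*,\nu')$ gives
$$V_1^*\le V_1^{\pi^*,\nu'}\le\hat V_1+2\sum_h\mathbb E_{\pi^*,\nu'}\Gamma_h.$$
As in Step 4, with probability at least $1-\delta$,
$$V_1^*(x)-\inf_\nu V_1^{\hat\pi,\nu}(x)\le C\sqrt{dJ\iota}\,\sup_\nu\mathcal U_s((\pi^*,\nu),x).$$

In the second run, the reward $1-r_h=\phi^\top(\mu_h(\mathcal S)-\theta_h)$ is linear, and the proof used no bound on $\|\theta_h\|$. The Nash value becomes $H-h+1-V_h^*$, which has the same conditional variances. Adding the bounds from the two runs proves the theorem. ∎

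## Appendix D: Proof of Lower Bounds

Both families are indexed by sign vectors, as in Zanette et al. (2021). The first needs a two-coordinate form of Assouad's argument (Tsybakov, 2009), because its loss is a product of two estimation errors.

**Lemma 3.** Let $\omega$ be uniform on a sign hypercube, and let the data have law $P_\omega$. Suppose that flipping one sign changes $P_\omega$ by at most $t$ in total variation. For any estimators $\bar a_i\in[-1,1]$, put $\ell_i=1-\bar a_i\omega_i$. Then
$$\mathbb E\ell_i\ge1-t,\qquad \mathbb E[\ell_i\ell_{i'}]\ge1-4t\quad(i\ne i').$$

*Proof.* Include any internal randomness in the data, and fix all signs except $\omega_i$. For each outcome, the two values of $\ell_i$ are nonnegative and average to $1$. The expectation is therefore at least the integral of the minimum of the two densities, which is at least $1-t$.

With two free signs, the four values of $\ell_i\ell_{i'}$ are again nonnegative and average to $1$. Comparing three of the laws with the fourth shows that the minimum of the four densities integrates to at least $1-(t+t+2t)$. ∎

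We will use two further facts. First, $\Sigma\succeq\lambda\phi\phi^\top$ implies $\|\phi\|^2_{\Sigma^{-1}}\le1/\lambda$.

Second, suppose that a policy spends steps $2,\dots,H$ in an absorbing state whose feature does not depend on the action. If that state has behavior probability at least $1/2$ at each step, these steps contribute to $\mathcal U_s$ at most
$$H\sqrt{2s/K}\le\sqrt{s/(dN)},\tag{14}$$
where we used $\kappa\le1/(4dH^2)$.

### D.1 First family: a state that is hard to avoid and hard to control

Let $m=d-6\ge d/3$ and $\omega=(\omega_1,\dots,\omega_H)$ with $\omega_h\in\{\pm1\}^m$. Put
$$\gamma_1=\frac1{64}\sqrt{\frac mN},\qquad \gamma_2=\dots=\gamma_H=\min\Big\{\gamma_1,\frac1{2H}\Big\},\qquad y_h(a)=\frac{\gamma_h}{m}\langle a,\omega_h\rangle.$$

**States, actions and features.** The states are $\mathsf u$ (difficult), $\mathsf z$ (safe), $\mathsf p$ (probe), $\mathsf o$ (waiting), $\mathsf g$ (good) and $\mathsf b$ (bad). The actions are $\{\pm1\}^m\cup\{0\}$. With $e_x$ the standard basis of $\mathbb R^6$, set
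$$\phi(x,a)=\begin{cases}(e_x,\ a/\sqrt m)/\sqrt2,&x\in\{\mathsf u,\mathsf p\},\\ (e_x,\ 0),&\text{otherwise.}\end{cases}$$

**Transitions.** The states $\mathsf z,\mathsf g,\mathsf b$ are absorbing. The state $\mathsf o$ moves to $\mathsf p$ with probability $1/H$ and otherwise stays. The remaining transitions are as follows.

| State | Step $1$ | Step $h\ge2$ |
|---|---|---|
| $\mathsf u$ | to $\mathsf u$ with probability $\gamma_1-y_1(a)$, otherwise to $\mathsf z$ | to $\mathsf g,\mathsf b$ with probabilities $\frac1{2H}\pm y_h(a)$, otherwise stay |
| $\mathsf p$ | to $\mathsf u$ with probability $\frac12-y_1(a)$, otherwise to $\mathsf z$ | to $\mathsf g,\mathsf b$ with probabilities $\frac12\pm y_h(a)$ |

**Rewards.** Let $\rho=\sigma/H$, $\zeta=\min\{1,\sqrt s\}$, $c_h=(1-1/H)^{h-2}(H-h)$ and $\bar c=\sum_{h=2}^Hc_h$. For $H\ge6$,
$$H^2/10\le\bar c\le(H-1)(H-2)/2.$$
The rewards depend only on the state:
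$$r(\mathsf g)=\rho,\qquad r(\mathsf u)=\frac\rho2,\qquad r(\mathsf z)=\rho\Big(\frac12+\frac{\gamma_2\bar c+\zeta}{H-1}\Big),$$
and all others are zero. They lie in $[0,\rho]$. Hence $V^*\in[0,\sigma]$, and all variances are at most $\sigma^2$.

**Linearity.** The coordinate of $\mu_h$ indexed by $x$ is $\mathbb P_h(\cdot\mid x,0)$, multiplied by $\sqrt2$ if $x\in\{\mathsf u,\mathsf p\}$. The last $m$ coordinates are $\gamma_h\sqrt{2/m}\,\omega_h$ times a signed measure. That measure is $\delta_{\mathsf z}-\delta_{\mathsf u}$ for $h=1$ and $\delta_{\mathsf g}-\delta_{\mathsf b}$ for $h\ge2$. Thus $\|\int f\,d\mu_h\|^2\le8+8\gamma_1^2\le d$ for $|f|\le1$. Likewise $\|\theta_h\|^2\le8\le d$.

**Data collection.** Let $q=6m\kappa$. The initial law puts mass $Hq$ on $\mathsf o$ and mass $q$ on each of $\mathsf u,\mathsf p,\mathsf g,\mathsf b$. The remaining mass $1-(H+4)q\ge1/2$ is on $\mathsf z$. The behavior policy is uniform on $\{\pm1\}^m$ at $\mathsf p$ and plays $0$ elsewhere.

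At every step, $\mathsf p$ has probability in $[q/e,q]$, and every state has probability at least $q/(2e)$. The feature covariance is diagonal. Its state coordinates are at least $q/(4e)\ge\kappa$, and its last $m$ entries are at least $q/(2em)\ge\kappa$. So Assumption 1 holds.

Flipping $\omega_{h,i}$ affects the data only through step-$h$ transitions from $\mathsf p$, whose probabilities change by $2\gamma_h/m$. We use
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}.\tag{15}$$
The divergence between the two datasets is at most $5Kq(2\gamma_1/m)^2=120/64^2$. By Pinsker's inequality, Lemma 3 applies with $t=1/8$.

**Suboptimality.** For a policy $\pi$, let $\bar a_h$ be its mean action at $\mathsf u$ at step $h$, and put
$$\bar\ell_h=\frac1m\sum_{i=1}^m(1-\bar a_{h,i}\omega_{h,i}).$$
For $h\ge2$, write $V_h^\pi(\mathsf u)=\rho\big((H-h+1)/2+D_h\big)$. The Bellman equation becomes
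$$D_h=(1-1/H)D_{h+1}+(H-h)\gamma_2(1-\bar\ell_h),\qquad D_{H+1}=0.$$
It follows that
$$V_2^*(\mathsf u)-V_2^\pi(\mathsf u)=\rho\gamma_2\sum_{h\ge2}c_h\bar\ell_h,\qquad V_2^*(\mathsf z)=V_2^*(\mathsf u)+\rho\zeta.\tag{16}$$
From any initial state, the suboptimality is at least the probability of being at $\mathsf u$ at step $2$ times the first quantity in (16).

*Starting from $\mathsf u$.* That probability is $\gamma_1\bar\ell_1$. By Lemma 3, $\mathbb E[\bar\ell_1\bar\ell_h]\ge1/2$ for $h\ge2$. The expected suboptimality, averaged over $\omega$, is therefore at least
$$\rho\gamma_1\gamma_2\bar c/2\ge\sigma H\gamma_1\gamma_2/20.$$

By (16), the unique optimal first action is $\omega_1$, and it leads to $\mathsf z$ with certainty. The step-1 variances at $\mathsf u$ and $\mathsf p$ are at most $(\rho\zeta)^2\le s$. The samples at these two states give $\Sigma_1(s)\succeq(N/s)\Pi$, where $\Pi$ projects onto the $\mathsf u$ coordinate and the last $m$ coordinates.

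The unit vector $\phi(\mathsf u,\omega_1)$ lies in the range of $\Pi$. Together with (14), this gives $\mathcal U_s(\pi^*,\mathsf u)\le2\sqrt{s/N}$ for every $\omega$. Hence, for some $\omega$,
$$\frac{\mathbb E[V_1^*(\mathsf u)-V_1^{\hat\pi}(\mathsf u)]}{\mathcal U_s(\pi^*,\mathsf u)}\gtrsim\sqrt{\frac ds\min\Big\{\sigma^2,\frac{dH^2\sigma^2}{N}\Big\}}.\tag{17}$$

*Starting from $\mathsf p$, when $N\ge dH^2$.* Now $\gamma_2=\gamma_1$, and every action reaches $\mathsf u$ with probability at least $2/5$. By Lemma 3, the average suboptimality is at least
$$\tfrac25\cdot\tfrac78\,\rho\gamma_1\bar c\gtrsim\sigma H\sqrt{d/N}.$$
Since $v_{h,s}\le\sigma^2$, every policy has $\mathcal U_s\le\sigma H/\sqrt N$. Hence, for some $\omega$,
$$\frac{\mathbb E[V_1^*(\mathsf p)-V_1^{\hat\pi}(\mathsf p)]}{\mathcal U_s(\pi^*,\mathsf p)}\gtrsim\sqrt d.\tag{18}$$

### D.2 Second family: noiseless samples that cannot be recognized

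Assume $N\ge dH^2$. Let $m=\lfloor(d-4)/2\rfloor\ge d/5$ and $\omega\in\{\pm1\}^m$. Put
$$\eta=\frac{\sigma^2}{H^2},\qquad \epsilon=\frac{\sigma}{16H\sqrt N},\qquad n_1=\frac1{8\epsilon}.$$
Since $\sigma\sqrt N/H\ge3$, we have $\epsilon\le\eta/48$ and $n_1\le N$.

**States, actions and features.** The actions are $\{\pm1\}^m$. There are $d$ *basic* states, whose features are the standard basis vectors of $\mathbb R^d$. They are the pairs $(i,t)\in[m]\times\{\pm1\}$, three states $\mathsf g,\mathsf b,\mathsf n$, and one or two filler states.

For each pair $(i,t)$ there is also a *mixed* state with feature $(e_{i,t}+e_{\mathsf n})/2$. Finally, the evaluation state $x_0$ has
$$\phi(x_0,a)=\frac1m\sum_{i=1}^me_{i,a_i}.$$

**Transitions and rewards.** Each coordinate of $\mu_h$ is the transition law of the corresponding basic state. For $h\ge2$, all basic states are absorbing. At step $1$:

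- the state $(i,t)$ moves to $\mathsf b$ with probability $\epsilon\mathbf 1\{t\ne\omega_i\}$, and otherwise to $\mathsf g$;
- the state $\mathsf n$ moves to $\mathsf b$ with probability $\eta$, and otherwise to $\mathsf g$;
- the states $\mathsf g$ and $\mathsf b$ stay;
- a filler moves uniformly to a basic state other than $\mathsf b$.

The reward vector is $\theta_h=\mathbf 1-e_{\mathsf b}$. All features lie in the probability simplex, so Definition 1 holds.

The optimal value at step $h$ is $0$ at $\mathsf b$ and $H-h+1$ at every other basic state. The variances therefore vanish after step $1$. At step $1$ they are at most $H^2\eta=\sigma^2$.

**Data collection.** The initial law is given below. The behavior policy plays a fixed action.

| State | Initial mass |
|---|---|
| each mixed state | $6\kappa$ |
| each basic state $(i,t)$ | $n_1/K\le\kappa$ |
| $\mathsf n$ | $12m\kappa$ |
| each filler | $d\kappa$ |
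| $\mathsf b$ | $\kappa$ |
| $\mathsf g$ | the remainder, at least $1-16d\kappa\ge1/2$ |

Assumption 1 at step $1$ follows by summing
$$(\alpha+\beta)^2/4+\beta^2\ge(\alpha^2+\beta^2)/6$$
over the $2m$ pairs, with $\alpha$ the $(i,t)$ coordinate and $\beta$ the $\mathsf n$ coordinate of a test vector. The other coordinates are covered directly. At later steps, every basic state has probability at least $\kappa$.

Flipping $\omega_i$ changes the step-1 transitions of two basic states and two mixed states. We make these changes one group at a time. The basic states change the law of the dataset by at most $2n_1\epsilon=1/4$ in total variation.

At a mixed state, the probability of moving to $\mathsf b$ switches between $\eta/2$ and $(\eta+\epsilon)/2$. By (15), one such transition has divergence at most $2\epsilon^2/\eta$. The total divergence is at most $24N\epsilon^2/\eta=24/256$, which contributes at most $1/4$ in total variation. So Lemma 3 applies with $t=1/2$.

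**Suboptimality.** Let $\bar a$ be the learner's mean first action at $x_0$. Its suboptimality there equals
$$\frac{(H-1)\epsilon}{2m}\sum_{i=1}^m(1-\bar a_i\omega_i).$$
By Lemma 3, the average expectation is at least $(H-1)\epsilon/4\gtrsim\sigma/\sqrt N$.

The unique optimal first action is $\omega$, and it leads to $\mathsf g$ with certainty. The states $(i,\omega_i)$ have zero variance. With $\phi^*=\phi(x_0,\omega)$, Cauchy–Schwarz gives
$$\Sigma_1(s)\succeq\frac{n_1}{s}\sum_{i=1}^me_{i,\omega_i}e_{i,\omega_i}^\top\succeq\frac{n_1m}{s}\,\phi^*\phi^{*\top}.$$
By (14) and $n_1m\le dN$, we obtain
$$\mathcal U_s(\pi^*,x_0)\le2\sqrt{s/(n_1m)}=2\sqrt{8\epsilon s/m}.$$
Hence, for some $\omega$,
$$\frac{\mathbb E[V_1^*(x_0)-V_1^{\hat\pi}(x_0)]}{\mathcal U_s(\pi^*,x_0)}\gtrsim\sqrt{\frac{mH^2\epsilon}{s}}\gtrsim\sqrt{\frac ds\cdot\frac{H\sigma}{\sqrt N}}.\tag{19}$$
This family does not depend on $s$, which also proves the comparison with the tabular case in Section 5.

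### D.3 Proof of Theorem 3

If $d\le N<dH^2$, then $s_\star=\sigma^2\ge s$, and (17) proves the claim. If $N\ge dH^2$, the largest of the bounds (17), (18) and (19) is at least an absolute constant times $\sqrt{d(1+s_\star/s)}$. ∎

## Appendix E: Technical Lemmas

**Lemma 4 (Vector Bernstein inequality; Tropp, 2012, Theorem 1.6).** Let $X_1,\dots,X_n$ be independent mean-zero vectors in $\mathbb R^p$, with $\|X_i\|\le B$ and $\sum_i\mathbb E\|X_i\|^2\le v$. With probability at least $1-(p+1)e^{-\iota}$,
$$\Big\|\sum_iX_i\Big\|\le\sqrt{2v\iota}+\tfrac23B\iota.$$

**Lemma 5 (Covariance comparison).** Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $1/s$, and let $\bar S=\mathbb ES$. With probability at least $1-2de^{-\iota}$,
$$\tfrac12\bar S-\tfrac{4\iota}{s}I\preceq S\preceq2\bar S+\tfrac{8\iota}{s}I.$$
On this event, $\lambda_{\min}(S)\ge56\iota/s$ implies $\lambda_{\min}(\bar S)\ge24\iota/s$, and the latter implies $\bar S/3\preceq S\preceq3\bar S$.

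*Proof.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If independent positive semidefinite matrices have norm at most $R$ and their sum has mean $I$, then the sum lies between $I/2$ and $2I$ except with probability $2de^{-1/(8R)}$.

Put $\lambda=8\iota/s$. Write $\lambda I$ as a sum of $\lceil8\iota\rceil$ equal deterministic matrices, and append them to the summands of $S$. After conjugation by $(\bar S+\lambda I)^{-1/2}$, the inequality applies with $R=1/(8\iota)$. It gives
$$\tfrac12(\bar S+\lambda I)\preceq S+\lambda I\preceq2(\bar S+\lambda I).$$
All claims follow by rearranging. ∎
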